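\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically sharp bounds on the number of\\ extreme core allocations\\ in Production-Inventory games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola, Meca and Puerto (2020) constructed extreme points of the core of Production-Inventory games (PI-games) with a single essential player, and showed that there may be exponentially many. We study the largest possible number $M(n,k)$ of extreme points when $k$ of the $n\geq 2$ players are essential. We prove that $M(n,1)=\lfloor \mathrm{e}\,(n-1)!\rfloor$ and that, for every $2\leq k\leq n$, the ratio $M(n,k)/n!$ is within $2/n$ of $1-1/k!$. We also obtain the exact value for $k\geq n-2$. Two essential players thus suffice to reach half of the bound $n!$ that holds for all cooperative games, whereas concave PI-games with a fixed number of essential players reach a vanishing fraction of it. Our lower bounds use only unit costs $0$ and $1$, a polynomial number of periods and polynomially bounded demands. Finally, for any number of essential players, we decide in polynomial time whether the Owen point is extreme, and we bound the dimension of the face reached from it by maximal cost transfers from one essential player to its fans.
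\end{abstract}

\section{Introduction}

In the Production-Inventory games (PI-games) of Guardiola et al. (2009), several firms meet their demands over a finite horizon and share their cheapest production, storage and backlogging technologies. Charging every unit of demand at the shadow price of the grand coalition gives a core allocation, the \textit{Owen point}. Other core allocations exist exactly when some player is \textit{essential}, that is, needed by the others to attain those prices. Guardiola et al. (2020) began the study of the extreme points of the core; see also the journal version, Guardiola et al. (2021). Their Theorem 3.5 assumes that there is a single essential player. It states that successive maximal transfers of cost from that player, starting at the Owen point, always produce extreme points. Their Example 3.7 has $n$ players, $n$ periods and $2^{n-1}$ extreme points.\footnote{Statement numbers refer to the 2020 version. The core in that example is an $(n-1)$-dimensional cube up to an affine map, so the count $2^{n-1}+1$ given there is one too many.} This leaves open how large the number can be, and how it depends on the number of essential players.

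Some general results bear on this question. The extreme core allocations of a concave cost game are its marginal vectors (Shapley 1971), and there can be $n!$ of them. No $n$-person game has more (Derks and Kuipers 2002). Elbassioni et al. (2006) prove the corresponding bound for all polyhedra with a $0/1$ constraint matrix by a volume argument. Guardiola et al. (2008) identify PI-games with the games that have a population monotonic allocation scheme, a class that contains the concave games (Sprumont 1990). So the value $n!$ should be regarded as known when all players may be essential. Also, $\lfloor \mathrm{e}\,m!\rfloor$ is the familiar number of greedy vertices of a generic polymatroid on $m$ elements (Edmonds 1970). More recently, Ba\"{\i}ou et al. (2022) have studied the closely related production-distribution games, with the aim of computing the nucleolus.

Let $M(n,k)$ be the maximum number of extreme points of the core of a PI-game with $n$ players, exactly $k$ of them essential. Our main result is that
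\[
\left|\frac{M(n,k)}{n!}-\left(1-\frac{1}{k!}\right)\right|\leq \frac{2}{n}\qquad\text{for all }2\leq k\leq n.
\]
We also prove that $M(n,1)=\lfloor \mathrm{e}\,(n-1)!\rfloor$, $M(n,n-2)=n!-(n-2)$ and $M(n,n-1)=M(n,n)=n!$. The values for $k=1,n-1,n$ are close to the results recalled above, and the main contribution is the range $2\leq k\leq n-2$. There the upper bound $n!$ is never attained. Nor can concave games provide the lower bound for fixed $k$, because they have at most $\mathrm{e}k(n-1)!$ extreme points. Our examples are explicit and have size polynomial in $n$. In addition, we give a version of the theorem of Guardiola et al. (2020) that applies to every PI-game and has their statement as a special case.

Section \ref{preli} fixes the notation. Section \ref{number} proves the upper bounds, constructs the examples and deduces the main theorem. Section \ref{functions} deals with the Owen point and the extreme functions when several players are essential, and Section \ref{conclusion} lists what remains open.

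\section{\label{preli}Preliminaries}

Let $N=\{1,\dots,n\}$, with $n\geq2$. For $x\in\mathbb{R}^N$ and $S\subseteq N$ we write $x_S=\sum_{i\in S}x_i$. The indicator vector of $S$ is $\one_S$, and $e_i=\one_{\{i\}}$. A cost game is a function $c$ on the subsets of $N$ with $c(\varnothing)=0$. It is concave if $c$ is submodular. Its core is
\[
Core(N,c)=\{x\in\mathbb{R}^N: x_N=c(N),\ x_S\leq c(S)\text{ for all }S\subseteq N\}.
\]
We write $Ext(Q)$ for the set of extreme points of a polyhedron $Q\subseteq\mathbb{R}^r$. The smallest face of $Q$ containing a point has dimension $r$ minus the rank of the constraints that are tight at that point.

In a PI-situation with $T$ periods, player $i$ has in period $t$ an integer demand $d^i_t\geq0$ and unit costs $p^i_t,h^i_t,b^i_t\geq0$ of production, holding and backlogging. A nonempty coalition $S$ has demand $d^S_t=\sum_{i\in S}d^i_t$. Its unit costs $p^S_t,h^S_t,b^S_t$ are the minima of those of its members. The cheapest way for $S$ to supply one unit in period $t$ costs
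\[
y^*_t(S)=\min\Big\{p^S_t,\ \min_{1\leq s<t}\Big(p^S_s+\sum_{r=s}^{t-1}h^S_r\Big),\ \min_{t<s\leq T}\Big(p^S_s+\sum_{r=t}^{s-1}b^S_r\Big)\Big\}.
\]
This price does not increase when $S$ grows. The associated PI-game and its Owen point $o$ are given by (Guardiola et al. 2009)
\[
c(S)=\sum_{t=1}^Td^S_t\,y^*_t(S),\qquad o_i=\sum_{t=1}^Td^i_t\,y^*_t(N).
\]
Monotonicity of the prices shows that $o\in Core(N,c)$.

A player $j\neq i$ is a \textit{fan} of $i$ if $d^j_t>0$ and $y^*_t(N\setminus\{i\})>y^*_t(N)$ for some $t$. Player $i$ is \textit{essential} if it has a fan, or equivalently if $c(N\setminus\{i\})>o_{N\setminus\{i\}}$. Throughout, $\E$ is the set of essential players, and
\[
\I=N\setminus\E,\qquad k=|\E|,\qquad m=|\I|=n-k.
\]

It is convenient to describe an allocation $x$ by the savings $v=o-x$, and a coalition by its complement. Put $g(Z)=c(N\setminus Z)-o_{N\setminus Z}$. Then $g\geq0$, and $g(\{j\})=0$ exactly when $j\in\I$. The core conditions become $v_N=0$ and $v_Z\leq g(Z)$ for all $Z\subsetneq N$. For $Z\subseteq\I$ they follow from the inequalities $v_j\leq0$, $j\in\I$. Hence $Core(N,c)=o-P(g)$, where
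\begin{align*}
P(g)&=\{v\in\mathbb{R}^N: v_N=0,\ v_Z\leq g(Z)\text{ for all }Z\in\mathcal{Z}\},\\
\mathcal{Z}&=\{Z\subsetneq N: Z\cap\E\neq\varnothing\}\cup\{\{j\}:j\in\I\}.
\end{align*}

Lastly, we need a triangulation of the cube due to Stanley (1977), in the form given by Lam and Postnikov (2007). Let $\mathcal{Y}$ be the family of intervals $\{i,i+1,\dots,j\}$ with $1\leq i\leq j\leq n$. The hyperplanes $z_Y=t$, for $Y\in\mathcal{Y}$ and $t\in\mathbb{Z}$, cut $[0,1]^N$ into a triangulation $\mathcal{T}$ whose maximal simplices have $0/1$ vertices and volume $1/n!$. Consequently, a subset $C$ of the cube defined by integer bounds on the sums $z_Y$ is a union of faces of $\mathcal{T}$. All these faces are unimodular. So, if $C$ has dimension $r$, it contains exactly $r!\,\mathrm{vol}(C)$ faces of dimension $r$, the volume being taken relative to the integer lattice in the affine hull of $C$.

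\section{\label{number}Number of extreme points of the core}

For $1\leq k\leq n$ we will place $M(n,k)$ between two explicit numbers. Set
\[
L(n,1)=U(n,1)=\sum_{s=0}^{n-1}\frac{(n-1)!}{s!}=\lfloor \mathrm{e}\,(n-1)!\rfloor,
\]
and, for $k\geq2$ and $m=n-k$,
\begin{align*}
U(n,k)&=n!-\frac{m(m-1)\,(n-2)!}{k!},\\
L(n,k)&=n!-\frac{m(m-1+k^2)\,(n-2)!}{k!}\\
&\qquad+\sum_{s=1}^{m}\binom{m}{s}\frac{(n-2-s)!\,\big(m-s+k(k-1)\big)}{(k-1)!}.
\end{align*}

\subsection{Upper bounds}

The first lemma is the volume argument of Elbassioni et al. (2006), stated for an arbitrary convex set of normals. Let $Q\subseteq\mathbb{R}^r$ be defined by finitely many inequalities $a\cdot u\leq\beta$ with integer normals $a$. A \textit{simplex at} $u\in Ext(Q)$ is a set $\mathrm{conv}\{0,a^1,\dots,a^r\}$, where $a^1,\dots,a^r$ are linearly independent normals of inequalities tight at $u$. There is at least one at every extreme point.

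\begin{lemma}\label{packing}
A simplex at an extreme point has volume at least $1/r!$, and simplices at different extreme points have disjoint interiors. Hence $|Ext(Q)|\leq r!\,\mathrm{vol}(K)$ for every convex set $K$ containing the origin and all the normals.
\end{lemma}

\begin{proof}
The determinant of $a^1,\dots,a^r$ is a nonzero integer. An interior point of a simplex at $u$ is a combination of the $a^i$ with positive coefficients. Viewed as a linear function on $Q$, it has $u$ as its only maximizer. So it cannot be interior to a simplex at another extreme point.
\end{proof}

Inessential players make some normals unnecessary. The next result measures the volume that is lost in this way.

\begin{proposition}\label{upper}
The core of a PI-game with $n$ players, $k\geq1$ of them essential, has at most $U(n,k)$ extreme points. If $k=n-2$, it has at most $n!-k$.
\end{proposition}

\begin{proof}
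Suppose first that $k=1$. In the coordinates $u_j=-v_j$, $j\in\I$, the polytope $P(g)$ is given by $u\geq0$ and $u_S\leq g(N\setminus S)$ for $S\subseteq\I$. An extreme point with support $R$ restricts to an extreme point of
\[
\{u\in\mathbb{R}^R:u_{S\cap R}\leq g(N\setminus S)\text{ for all }S\subseteq\I\}.
\]
The normals of this polyhedron lie in $[0,1]^R$, so it has at most $|R|!$ extreme points by Lemma \ref{packing}. The total is at most $\sum_{r=0}^m\binom mr r!=U(n,1)$.

For the other cases, eliminate $v_n$ through $v_N=0$. The inequality for $Z$ then has normal $\pi(\one_Z)\in\mathbb{Z}^{n-1}$, where $\pi(z)=(z_i-z_n)_{i<n}$. Note that $\pi(\one_N)=0$. Moreover, $\pi$ maps the integer points of each hyperplane $\{z_b=1\}$ bijectively onto $\mathbb{Z}^{n-1}$, so it preserves volume on that hyperplane.

Let $k\geq2$. The origin and all the vectors $\one_Z$, $Z\in\mathcal{Z}$, belong to
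\[
K=\{z\in[0,1]^N: z_j+z_l\leq1+z_{\E}\text{ for all distinct }j,l\in\I\}.
\]
Given $z\in K$, put $\tau=1-\max_iz_i$. Then $z+\tau\one_N\in K$, because $2\tau\leq k\tau$. Therefore $\pi(K)$ is the union of the images of the $n$ sets $K_b=K\cap\{z_b=1\}$. If $b\in\E$, the volume of $K_b$ is at most $1$. If $b\in\I$, the points of $K_b$ satisfy $z_l\leq z_{\E}$ for all $l\in\I\setminus\{b\}$. For a uniform point of $[0,1]^{\E}$, the sum $z_{\E}$ has density $t^{k-1}/(k-1)!$ on $[0,1]$. Thus
\[
\mathrm{vol}(K_b)\leq1-\frac1{k!}+\int_0^1t^{m-1}\frac{t^{k-1}}{(k-1)!}\,dt=1-\frac{m-1}{k!\,(n-1)}.
\]
Lemma \ref{packing} now gives
\[
|Ext(P(g))|\leq(n-1)!\Big(n-\frac{m(m-1)}{k!\,(n-1)}\Big)=U(n,k).
\]

Finally, let $\I=\{j,l\}$. Define $P_\varepsilon$ by adding $\varepsilon>0$ to $g(Z)$ for every $Z\in\mathcal{Z}$ that meets $\E$. These polytopes decrease to $P(g)$ as $\varepsilon\downarrow0$. Each extreme point of $P(g)$ is the only maximizer of some linear function, so it is the limit of extreme points of $P_\varepsilon$ maximizing that function. Hence we may fix $\varepsilon$ with $|Ext(P_\varepsilon)|\geq|Ext(P(g))|$.

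The face of $P_\varepsilon$ on which $v_j=v_l=0$ contains a neighbourhood of the origin in the space $\{v_N=v_j=v_l=0\}$. It therefore has dimension $k-1$ and at least $k$ extreme points. Add the redundant inequality $v_j+v_l\leq0$ to the system. At each of these points, extend $\pi(e_j),\pi(e_l)$ to a basis of tight normals. Replacing either $\pi(e_j)$ or $\pi(e_l)$ by their sum gives two simplices at that point with disjoint interiors. Taking one simplex at each of the other extreme points, we get at least $|Ext(P_\varepsilon)|+k$ simplices with disjoint interiors. They lie in $\pi([0,1]^N)$, which is covered by the images of the $n$ facets $\{z_b=1\}$ and so has volume at most $n$. It follows that $|Ext(P_\varepsilon)|+k\leq n!$.
\end{proof}

\subsection{PI-games with many extreme points}

We assemble our games from blocks of periods, in the spirit of Guardiola et al. (2008). For $\varnothing\neq A\subseteq N$ and $B\subseteq B'\subseteq N$, let $\gamma_{A,B,B'}(Z)=1$ if
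\[
Z\cap A\neq\varnothing,\qquad B\subseteq Z\qquad\text{and}\qquad B'\not\subseteq Z,
\]
and let $\gamma_{A,B,B'}(Z)=0$ otherwise.

\begin{lemma}\label{blocks}
Let $g\neq0$ be a combination, with positive integer coefficients, of $r$ functions $\gamma_{A,B,B'}$ with $|A|\leq k$. There is a PI-situation with $o=0$ and $c(S)=g(N\setminus S)$ for all $S$. It has at most $rn(k+1)$ periods, its unit costs are $0$ or $1$, and each nonzero demand is one of the coefficients.
\end{lemma}

\begin{proof}
Adding the elements of $B'\setminus B$ one at a time writes $\gamma_{A,B,B'}$ as a sum of at most $n$ functions of the same kind in which the last two sets differ by one player. So consider a term $\lambda\gamma_{A,B,B\cup\{l\}}$ with $l\notin B$. Give it a block of consecutive periods, labelled $0,1,\dots,|A|$. The only demand in the block is $\lambda$ units for player $l$ in the last period. All unit costs in the block equal $1$, with three exceptions:
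\begin{itemize}
\item every player produces at cost $0$ in period $0$;
\item the $t$-th member of $A$ carries inventory from period $t-1$ to period $t$ at cost $0$;
\item the members of $B$ produce at cost $0$ in the last period.
\end{itemize}
Place the blocks one after another. Moving a unit between blocks costs at least $1$, so it is never cheaper than producing it when it is needed. Hence the price for $S$ in the last period of the block is $0$ if $A\subseteq S$ or $B\cap S\neq\varnothing$, and $1$ otherwise. The block contributes exactly $\lambda\gamma_{A,B,B\cup\{l\}}(N\setminus S)$ to $c(S)$, and nothing to $o$.
\end{proof}

For the rest of this subsection, fix $1\leq k\leq n$ and put $\E=\{1,\dots,k\}$ and $\I=N\setminus\E$.

\begin{definition}[interval game]
Let $\psi(z)=\sum_{Y\in\mathcal{Y}}z_Y^2$ and $\Lambda=21n^5$. If $Z\neq N$ and $Z\cap\E\neq\varnothing$, put
\[
g_0(Z)=1+4n|Z\cap\E|-2|Z\cap\I|,\qquad g(Z)=\Lambda g_0(Z)+\psi(\one_Z).
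\]
For all other $Z$, put $g_0(Z)=g(Z)=0$. The interval game is $c(S)=g(N\setminus S)$.
\end{definition}

\begin{lemma}\label{realize}
The interval game is a PI-game with Owen point $0$ whose set of essential players is $\E$. It arises from a PI-situation with unit costs in $\{0,1\}$, $O(kn^3)$ periods and demands $O(n^6)$.
\end{lemma}

\begin{proof}
Let $\kappa_{ij}\leq n^2$ be the number of intervals containing both $i$ and $j$. We claim that
\begin{align*}
g_0&=(4n+1-2m)\,\gamma_{\E,\varnothing,N}+4n\sum_{i=2}^k\gamma_{\{1,\dots,i-1\},\{i\},N}+2\sum_{j\in\I}\gamma_{\E,\varnothing,\{j\}},\\
g&=\Lambda g_0+\sum_{i,j\in N}\kappa_{ij}\,\gamma_{\E,\{i,j\},N}.
\end{align*}
All terms vanish at $N$ and at the subsets of $\I$. At any other $Z$, the three sums equal $|Z\cap\E|-1$, $m-|Z\cap\I|$ and $\psi(\one_Z)$, respectively, which proves the claim. Now apply Lemma \ref{blocks} to these $O(n^2)$ terms. The essential players are those with $g(\{i\})>0$, namely the members of $\E$.
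\end{proof}

We first find points of $P(g_0)$ at which many constraints are tight. The term $\psi$ will then split them into many extreme points of $P(g)$. The tight constraints are described by the following polytopes.

\begin{definition}[cells]
There are two kinds of cell. Each cell $C$ comes with a player $a$, a set $J\subseteq\I$ and a vector $w$, which are regarded as part of the cell.
\begin{itemize}
\item[(A)] For distinct $a,b\in N$, take $J=\varnothing$, $w=e_b$ and
\[
C=\{z\in[0,1]^N:z_a=0,\ z_b=1,\ z_{\E}\geq1\}.
\]
\item[(B)] For $a\in N$ with $\E\neq\{a\}$ and $\varnothing\neq J\subseteq\I\setminus\{a\}$, take $w=2\cdot\one_J-(2|J|-1)\one_{\E}$ and
\[
C=\{z\in[0,1]^N:z_a=0,\ z_j=1\text{ for }j\in J,\ z_{\E}=1\}.
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{coarse}
For each cell $C$ there is an integer point $v^C\in P(g_0)$ at which the tight members of $\mathcal{Z}$ are exactly the sets $Z$ with $\one_Z\in C$ and the singletons $\{j\}$ with $j\in J$. Different cells give different points.
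\end{lemma}

\begin{proof}
Put $\bar v=w+4n\one_{\E}-2\cdot\one_{\I}$. If $Z\in\mathcal{Z}$ meets $\E$, then $\bar v_Z-g_0(Z)=w_Z-1\leq0$. In case (A), equality holds exactly when $b\in Z$. In case (B), it holds exactly when $J\subseteq Z$ and $|Z\cap\E|=1$. For $j\in\I$ we have $\bar v_j=w_j-2\leq0$, with equality exactly when $j\in J$. Also
\[
\bar v_N\geq-2mk+4nk-2m>0.
\]
Let $v^C=\bar v-\bar v_Ne_a$. Its coordinates sum to zero. The inequalities for sets containing $a$ become strict, and the others are unchanged. This proves the first statement.

The point $v^C$ determines $w-\bar v_Ne_a$, whose positive part is $e_b$ in case (A) and $2\cdot\one_J$ in case (B). This identifies the kind of the cell and the vector $w$, and then also $a$.
\end{proof}

The next proof uses the standard fact that the sum of squares $\psi$ is a convex lifting of $\mathcal{T}$ (see Haase et al. 2021). We verify it directly, since we need a bound on the coefficients.

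\begin{proposition}\label{lower}
The core of the interval game has at least $L(n,k)$ extreme points.
\end{proposition}

\begin{proof}
We associate an extreme point of $P(g)$ with each pair $(C,\Sigma)$, where $C$ is a cell and $\Sigma\subseteq C$ is a face of $\mathcal{T}$ of dimension $n-2-|J|$.

\smallskip
\textit{Construction.} Choose $z^*$ in the relative interior of $\Sigma$. As $\mathcal{T}$ is cut out by the hyperplanes $z_Y\in\mathbb{Z}$,
\[
\Sigma=\{z:\lfloor z^*_Y\rfloor\leq z_Y\leq\lceil z^*_Y\rceil\text{ for all }Y\in\mathcal{Y}\}.
\]
The function
\[
\ell(z)=\psi(z)-\sum_{Y\in\mathcal{Y}}\big(z_Y-\lfloor z^*_Y\rfloor\big)\big(z_Y-\lceil z^*_Y\rceil\big)
\]
is affine, say $\ell(z)=\alpha+\beta\cdot z$. Since $|\mathcal{Y}|\leq n^2$ and $0\leq z_Y^*\leq n$, we have $|\alpha|\leq n^4$ and $\|\beta\|_1\leq2n^4$. At an integer point, each product in the sum is nonnegative, and vanishes exactly when $z_Y\in\{\lfloor z_Y^*\rfloor,\lceil z_Y^*\rceil\}$. Therefore
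\begin{equation}\label{support}
\ell\leq\psi\text{ on }\{0,1\}^N,\text{ with equality exactly at the vertices of }\Sigma.
\end{equation}
Define
\[
\bar\delta=\begin{cases}\beta+\alpha e_b&\text{in case (A)},\\[2pt]
\beta-\sum_{j\in J}\beta_je_j+(\alpha+\beta_J)\one_{\E}&\text{in case (B)},\end{cases}
\]
and $\delta=\bar\delta-\bar\delta_Ne_a$. Then $\delta_N=0$, $\delta_j=0$ for $j\in J$, and $\delta\cdot z=\ell(z)$ for all $z\in C$. Moreover,
\[
\|\delta\|_1\leq2(2n^4+3n^5)\leq10n^5<\Lambda/2.
\]
The point associated with $(C,\Sigma)$ is $v=\Lambda v^C+\delta$.

\smallskip
\textit{Feasibility.} Clearly $v_N=0$. By Lemma \ref{coarse} there are three possibilities for $Z\in\mathcal{Z}$.
\begin{itemize}
\item $Z$ is not tight at $v^C$. By integrality, $v_Z\leq\Lambda(g_0(Z)-1)+\|\delta\|_1<g(Z)$.
\item $Z=\{j\}$ with $j\in J$. Then $v_Z=0=g(Z)$.
\item $\one_Z\in C$. Then $v_Z=\Lambda g_0(Z)+\ell(\one_Z)\leq g(Z)$ by (\ref{support}), with equality exactly when $\one_Z$ is a vertex of $\Sigma$.
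\end{itemize}
Hence $v\in P(g)$.

\smallskip
\textit{Extremality.} The $n-1-|J|$ vertices of $\Sigma$ are affinely independent. They remain so when the coordinates in $J$, which are constant on $C$, are deleted. The shortened vectors satisfy $z_b=1$ in case (A) and $z_{\E}=1$ in case (B), so they are linearly independent. Thus the vertices of $\Sigma$ and the vectors $e_j$, $j\in J$, form a basis of $\{z_a=0\}$. Together with $\one_N$, they give $n$ independent constraints tight at $v$. So $v$ is an extreme point.

Different pairs give different points. Indeed, within one cell the tight constraints determine $\Sigma$. For different cells, the points $\Lambda v^C$ are at $\ell_1$-distance at least $\Lambda$, while each perturbation has norm less than $\Lambda/2$.

\smallskip
\textit{Counting.} The set $\E$ and all singletons are intervals, so every cell is a union of faces of $\mathcal{T}$. Put $k_a=|\E\setminus\{a\}|$. A cell of kind (A) has $(n-2)$-dimensional volume $1$ if $b\in\E$, and $1-1/k_a!$ if $b\in\I$. The latter formula includes the degenerate cases $k_a\leq1$, where it gives $0$. The cells of kind (A) therefore yield
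\begin{equation}\label{countA}
(n-2)!\Big(n(n-1)-\frac{m(m-1)}{k!}-\frac{mk}{(k-1)!}\Big)
\end{equation}
pairs. A cell of kind (B) with $|J|=s$ is the product of a standard simplex of dimension $k_a-1$ and a unit cube. It has dimension $n-2-s$ and yields $(n-2-s)!/(k_a-1)!$ pairs.

If $k\geq2$, there are $(m-s)\binom ms$ such cells with $a\in\I$, and $k\binom ms$ with $a\in\E$. Summing over $s$ and adding (\ref{countA}) gives $L(n,k)$.

If $k=1$, then (\ref{countA}) equals $m!$, and the cells of kind (B) yield $m!/s!$ pairs for each $1\leq s\leq m-1$. All these pairs have $a\in\I$, so their points satisfy $v_a<0$. The origin is one more extreme point, since the $n-1$ inequalities $v_j\leq0$ are tight there. The total is $\sum_{s=0}^mm!/s!=L(n,1)$.
\end{proof}

\subsection{The maximum number of extreme points}

Comparing the two bounds gives our main result.

\begin{theorem}\label{main}
For all $n\geq2$ and $1\leq k\leq n$,
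\[
L(n,k)\leq M(n,k)\leq U(n,k).
\]
The lower bound holds already for PI-situations with unit costs in $\{0,1\}$, $O(kn^3)$ periods and demands $O(n^6)$. Moreover:
\begin{enumerate}
\item[(i)] $M(n,1)=\lfloor\mathrm{e}\,(n-1)!\rfloor$ and $M(n,n-1)=M(n,n)=n!$. If $n\geq3$, then $M(n,n-2)=n!-(n-2)$.
\item[(ii)] For every $2\leq k\leq n$,
\[
-\frac{k-2}{(k-1)!\,n}\ \leq\ \frac{M(n,k)}{n!}-\Big(1-\frac1{k!}\Big)\ \leq\ \frac{2}{(k-1)!\,n}.
\]
In particular, the middle term has absolute value at most $2/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two assertions follow from Proposition \ref{upper}, Lemma \ref{realize} and Proposition \ref{lower}.

For (i), the bounds coincide when $k=1$. Substitution gives $L(n,k)=U(n,k)=n!$ when $m\leq1$, and $L(n,k)=n!-k$ when $m=2$. The latter value matches the second bound of Proposition \ref{upper}.

For (ii), use $n(n-1)-m(m-1)=k(n+m-1)$ and $m\leq n-1$. They give
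\[
U(n,k)-\Big(1-\frac1{k!}\Big)n!=\frac{(n-2)!}{(k-1)!}(n+m-1)\leq\frac{2\,(n-1)!}{(k-1)!}.
\]
Likewise, dropping the nonnegative sum in the definition of $L(n,k)$,
\[
L(n,k)-\Big(1-\frac1{k!}\Big)n!\geq\frac{(n-2)!}{(k-1)!}(n+m-1-mk)\geq-\frac{(k-2)\,(n-1)!}{(k-1)!}.
\]
Dividing by $n!$ completes the proof.
\end{proof}

\begin{example}
With six players, Example 3.7 of Guardiola et al. (2020) has $32$ extreme points. Theorem \ref{main} gives the following bounds on $M(6,k)$.
\[
\begin{array}{|c||c|c|c|c|c|c|}
\hline
k&1&2&3&4&5&6\\ \hline
\text{lower bound}&326&566&684&716&720&720\\ \hline
\text{upper bound}&326&576&696&716&720&720\\ \hline
\end{array}
\]
\end{example}

A second essential player raises the maximum from about $\mathrm{e}\,(n-1)!$ to at least $n!/2$. No jump of this order occurs among concave games.

\begin{corollary}
The core of a concave PI-game with $k\geq1$ essential players has at most $\mathrm{e}k(n-1)!$ extreme points. For fixed $k\geq2$, this is a fraction $O(1/n)$ of $M(n,k)$.
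\end{corollary}

\begin{proof}
The function $S\mapsto c(S)-o_S$ is submodular and nonnegative, so its zeros are closed under intersection. It vanishes at $N$ and at each $N\setminus\{j\}$ with $j\in\I$, hence at every superset of $\E$. The extreme points are the marginal vectors (Shapley 1971). In such a vector, each player $j$ who comes after the last essential player pays $o_j$, whatever the order of those players. If there are $s$ of them, the number of choices is at most $\binom ms k(n-1-s)!\leq k(n-1)!/s!$. Sum over $s$ and compare with Theorem \ref{main}.
\end{proof}

The next example shows that superexponential growth occurs even with one period.

\begin{example}\label{bell}
Let $T=1$, $p^j=j-1$ and $d^j=(n+1)^{n-j}$. Then $c(S)=(\min S-1)\,d^S$ and $\E=\{1\}$. We exhibit a different extreme point for every partition of $N$.

Given a partition, let $\lambda(j)$ be the least member of the block containing $j$. For $j=n,n-1,\dots,2$, define
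\[
r_j=\sum_{l>j}\max\{x_l-(j-1)d^l,0\},\qquad
x_j=\begin{cases}(\lambda(j)-1)d^j&\text{if }\lambda(j)<j,\\ (j-1)d^j-r_j&\text{if }\lambda(j)=j.\end{cases}
\]
Choose $x_1$ so that $x_N=0$. We have $0\leq r_j\leq n\sum_{l>j}d^l<d^j$. Hence, for $j\geq2$,
\[
0\leq x_j\leq(j-1)d^j-r_j\qquad\text{and}\qquad\lambda(j)=1+\lceil x_j/d^j\rceil.
\]
The lower bounds give the core inequalities for coalitions containing player $1$. The upper bound for $x_j$ gives those for coalitions with least member $j$. The last identity shows that $x$ determines the partition.

If $\lambda(j)=j\geq2$, the coalition $S_j=\{j\}\cup\{l>j:x_l>(j-1)d^l\}$ is tight. Every other member $l$ of the block of $j$ lies outside $S_j$, and $S_j\cup\{l\}$ is tight too. Also, $N\setminus\{l\}$ is tight for every $l\neq1$ in the block of player $1$. With efficiency, these equations determine first the coordinates with $\lambda(l)<l$, and then the others in decreasing order. So $x$ is extreme. The number of extreme points is thus at least the Bell number $B_n=n^{n-o(n)}$.
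\end{example}

\section{\label{functions}Extreme functions with several essential players}

Let $j$ be a fan of $i$. The \textit{extreme function} of Guardiola et al. (2020) is
\[
f_{(i,j)}(x)=x+\min\{c(R)-x_R: j\in R\subseteq N\setminus\{i\}\}\,(e_j-e_i).
\]
It maps the core into itself, since only coalitions containing $j$ and not $i$ pay more. For a finite sequence $\sigma$ of such pairs, $F_\sigma$ is the composition of the corresponding functions. When $|\E|=1$, Theorem 3.5 and Corollary 3.6 of that paper show that $F_\sigma(o)$ and $o$ are extreme. Neither conclusion holds in general.

\begin{example}
Take four players and four periods, with all demands equal to $1$. Player $t$ produces at cost $0$ in period $t$, and all other unit costs equal $1$. Then $c(S)=|S|(4-|S|)$, and $o=0$ lies in the relative interior of a three-dimensional core. The point $f_{(1,2)}(o)=(-3,3,0,0)$ is the midpoint of the core allocations $(-3,3,1,-1)$ and $(-3,3,-1,1)$.
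\end{example}

What governs extremality is the family of coalitions that can attain the prices of the grand coalition on their own.

\begin{definition}[autonomous coalitions]
A coalition $S$ is autonomous if $c(S)=o_S$. For $\varnothing\neq X\subseteq N$, let $\mathcal{U}_X$ be the family of autonomous coalitions that contain $X$ or are disjoint from it. Two players are equivalent if they belong to the same members of $\mathcal{U}_X$, and $\rho(X)$ is the number of equivalence classes. If $|X|=1$, then $\mathcal{U}_X$ consists of all autonomous coalitions, and we write $\rho$ for $\rho(X)$.
\end{definition}

\begin{lemma}\label{rank}
The vectors $\one_S$, $S\in\mathcal{U}_X$, span a space of dimension $\rho(X)$. For a PI-situation with rational data, $\rho(X)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
A nonempty coalition $S$ is autonomous exactly when $y^*_t(S)=y^*_t(N)$ for all $t$ with $d^S_t>0$. By monotonicity of the prices, $\mathcal{U}_X$ is closed under unions. It also contains $\varnothing$ and $N$. Let $K_l$ be its largest member not containing player $l$.

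Write $j\preceq l$ if every member of $\mathcal{U}_X$ containing $j$ contains $l$, that is, if $j\notin K_l$. This relation induces a partial order on the classes. The vector $\one_N-\one_{K_l}$ is the sum of the indicators of the class of $l$ and of the classes below it. By induction along the order, the indicator of every class lies in the span. Conversely, each member of $\mathcal{U}_X$ is a union of classes. So the span has dimension $\rho(X)$.

To find $K_l$, start with $S=N\setminus\{l\}$. As long as possible, delete from $S$ a player $j$ such that either $j\in X$ and $X\not\subseteq S$, or $d^j_t>0$ and $y^*_t(S)>y^*_t(N)$ for some $t$. While $K_l\subseteq S$, no member of $K_l$ meets either condition. The final set belongs to $\mathcal{U}_X$, so it equals $K_l$. The $n$ sets $K_l$ determine the classes.
\end{proof}

For a core allocation $x$, let $\dim(x)$ be the dimension of the smallest face of the core containing $x$. The following theorem places no restriction on the number of essential players.

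\begin{theorem}\label{faces}
Let $(N,c)$ be a PI-game with Owen point $o$.
\begin{enumerate}
\item[(i)] We have $\dim(o)=n-\rho$. Thus $o$ is extreme if and only if, for every two players, some autonomous coalition contains exactly one of them. For rational data this can be decided in polynomial time.
\item[(ii)] Let all pairs in $\sigma$ have the same essential player $i$ as first entry. Put $x=F_\sigma(o)$ and $X=\{i\}\cup\{j:x_j>o_j\}$. Then
\[
\dim(x)\leq n+1-|X|-\rho(X).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The coalitions tight at $o$ are the autonomous ones, so (i) follows from Lemma \ref{rank}.

For (ii), let $j_1,\dots,j_r$ be the receivers of the positive transfers, in the order in which they occur. The $s$-th of these transfers makes tight a coalition $R_s$ with $j_s\in R_s$ and $i\notin R_s$. No transfer lowers the payment of a coalition without $i$. Hence $R_s$ stays tight, and it contains none of $j_{s+1},\dots,j_r$. In particular, the $j_s$ are distinct and $r=|X|-1$.

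The members of $\mathcal{U}_X$ are also tight at $x$, because cost has moved only within $X$. The linear map $z\mapsto(z_{j_s}-z_i)_{s=1}^r$ sends their indicators to zero. It sends $\one_{R_1},\dots,\one_{R_r}$ to the rows of a triangular matrix with unit diagonal. By Lemma \ref{rank}, the constraints tight at $x$ have rank at least $\rho(X)+|X|-1$.
\end{proof}

\begin{corollary}
Let $i\in\E$, and suppose that $c(\{l\})=o_l$ for every $l\in\E\setminus\{i\}$. Then $o$ is extreme, and so is $F_\sigma(o)$ for every sequence $\sigma$ of pairs with first entry $i$.
\end{corollary}

\begin{proof}
Take $x$ and $X$ as in Theorem \ref{faces}, allowing $\sigma$ to be empty. If $l\notin X$ is essential, then $\{l\}\in\mathcal{U}_X$. If it is inessential, then $N\setminus\{l\}\in\mathcal{U}_X$. So each player outside $X$ forms a class alone. Hence $\rho(X)=n-|X|+1$ and $\dim(x)=0$.
\end{proof}

When $\E=\{i\}$ the hypothesis is vacuous, and we recover Theorem 3.5 and Corollary 3.6 of Guardiola et al. (2020).

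\section{\label{conclusion}Concluding remarks}

The number of essential players determines, up to an error $O(1/n)$, the largest fraction of the general bound $n!$ that the core of a PI-game can reach. For $k=1,2,3,4,\dots$ the limiting fractions are $0,\frac12,\frac56,\frac{23}{24},\dots$, and they are approached by situations of polynomial size. Whether the Owen point is one of the extreme points depends only on the autonomous coalitions.

We have not determined $M(n,k)$ exactly for $2\leq k\leq n-3$. In that range our bounds differ by at most $k(n-1)!/(k-1)!$. We also do not know the maximum when the horizon is prescribed, nor whether the Bell number in Example \ref{bell} is best possible for one period.

\end{document}
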